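\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}[2]{\mathrm{KL}\big(#1\,\|\,#2\big)}
\newcommand{\Pa}{{\mathcal{P}}}
\newcommand{\Pstar}{{\mathcal{P}_*}}
\newcommand{\Phat}{{\hat{\mathcal{P}}}}
\newcommand{\Sdk}{\mathrm{Set}_d^k}
\newcommand{\Pdk}{\mathrm{Part}_d^k}
\newcommand{\Exc}{\mathcal{E}}

\begin{document}

\title{An elementary proof of the Kullback-Leibler risk bound for ISDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ISDE estimates a multivariate density by a product of low-dimensional kernel
estimators, over a partition of the features chosen on held-out data. Pujol
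bounded its Kullback-Leibler loss through the uniform convergence of kernel
estimators, which rests on VC theory and Talagrand's inequality. We give a short
proof without uniform convergence. A chi-square bound on the marginal estimators
is enough, and it follows from counting points in a grid and computing a
variance. The proof asks less of the kernel and squares the rate of the
approximation term. It also corrects one constant of the original statement,
which we show to be false when the marginal densities have a very wide range.
\end{abstract}

\section{NOTATIONS}

Throughout, $f$ is a density on $[0,1]^d$ and $1\le k\le d$. As in
\cite{pujol}, $\Sdk$ is the family of nonempty sets of at most $k$ features,
$S_d^k$ is its cardinality, and $\Pdk$ is the family of partitions of
$\{1,\dots,d\}$ into such sets. The marginal of $f$ on $[0,1]^S$ is $f_S$, and
functions on $[0,1]^S$ are also viewed as functions on $[0,1]^d$. For
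$\Pa\in\Pdk$ we put $f_\Pa=\prod_{S\in\Pa}f_S$, and likewise
$\hat f_\Pa=\prod_{S\in\Pa}\hat f_S$ for estimators. We write $P[g]=\int gf$,
and $\|\cdot\|_2$ is the $L_2$ norm for the Lebesgue measure on the unit cube.

\section{INTRODUCTION}

\subsection{Independence structure and ISDE}

When the features split into independent groups of size at most $k$, the
minimax rate of density estimation is that of dimension $k$ rather than $d$
\cite{lepski,rebelles}. Pujol's algorithm ISDE \cite{isde} is a practical way of
exploiting such a structure. It takes two independent iid samples from $f$,
denoted $W_1,\dots,W_m$ and $Z_1,\dots,Z_n$.
\begin{enumerate}
\item From $W$, it builds a probability density $\hat f_S$ on $[0,1]^S$ for each
$S\in\Sdk$.
\item From $Z$, it computes the scores
$\ell_n(S)=\frac1n\sum_{i=1}^n\log\hat f_S(Z_i)$.
\item It returns $\hat f_\Phat$, where $\Phat$ maximizes
$\sum_{S\in\Pa}\ell_n(S)$ over $\Pa\in\Pdk$.
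\end{enumerate}

\subsection{Earlier work}

\paragraph{The risk bound} Let $\Pstar$ maximize $P[\log f_\Pa]$ over $\Pdk$,
and let $\Exc=P[\log(f_\Pstar/\hat f_\Phat)]$. Whenever the bias
$\KL{f}{f_\Pstar}$ is finite,
\begin{equation}
\Exc=\KL{f}{\hat f_\Phat}-\KL{f}{f_\Pstar}.
\end{equation}
For a smoothness index $\beta\in(0,2]$, put
\begin{equation}
\rho_m=\sqrt{\log(mS_d^k)}\;m^{-\frac{\beta}{2\beta+k}},
\qquad
\tau_n=\sqrt{\frac{\log(nS_d^k)}{n}}.
\end{equation}
Theorem 6.1 of \cite{pujol} concerns H\"older marginals with
$|\log f_S|\le A|S|$, estimated by mirror-image kernel estimators. It asserts
that, for $m$ above a threshold and with probability at least $(1-1/m)(1-1/n)$,
\begin{equation}\label{eq:original}
\Exc\le\sqrt2\,e^{2Ak}|\Pstar|\,C_k\rho_m+2d\sqrt{Ak}\;\tau_n .
\end{equation}
The argument in \cite{pujol}, the only one we know of, controls
$\|\hat f_S-f_S\|_\infty$. It passes a VC property from the kernel to its
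reflections and then invokes \cite[Corollary 15]{kim}, which in turn relies on
Talagrand's inequality and on an entropy bound for empirical processes.

\paragraph{Ideas we borrow} Liu, Lafferty and Wasserman \cite{liu} and Singh and
P\'oczos \cite{singh} analyzed the mirror-image estimator in order to estimate
entropies and divergences. Our bias bound is a condensed form of the computation
in \cite{singh}. These authors clip the estimator away from zero, which is not an
option here, since the estimator is prescribed. Applying bounded differences to
the norm of a kernel estimator is an idea of Devroye \cite{devroye}. That a
likelihood ratio has mean one is a classical source of deviation bounds, see for
instance \cite{barron}.

\subsection{Goal of this work}

Uniform convergence serves in \cite{pujol} to make $\log\hat f_S$ bounded, so
that Hoeffding's inequality applies to it. We apply Hoeffding's lemma to
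$\log f_S$, which is bounded by assumption, and split off the ratio
$\hat f_S/f_S$ by the Cauchy-Schwarz inequality. This ratio has mean $1$, and its
inverse has mean $1$ plus a chi-square divergence. Bounding that divergence takes
only an $L_2$ estimate and a crude lower bound on $\hat f_S$. The outcome is
\begin{equation}\label{eq:new}
\Exc\le e^{Ak}|\Pstar|\,(C_k\rho_m)^2+2dB\,\tau_n,
\qquad B=\max\big(\sqrt{Ak},\,2A\big),
\end{equation}
in a range of $m$ where $C_k\rho_m\le1$.

The first term improves on that of \eqref{eq:original}. The second is the same
if $A\le k/4$ and is larger otherwise. Such a change cannot be avoided:
\emph{as printed, \eqref{eq:original} is false for large $A$.} Equation (4.14) of
\cite{pujol} uses Hoeffding's inequality with the square root of the range in
place of the range, which is justified only if $A|S|\le1/4$. Even so, we obtain
\eqref{eq:original} itself for every $A$ as soon as
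$n\ge m^{2\beta/(2\beta+k)}$, for example when the two samples have equal size.

\paragraph{Tools} The proof uses three textbook inequalities.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite[Lemma 2.2]{blm}. If $X$ takes values in an
interval of length $l$, then $\E e^{u(X-\E X)}\le e^{u^2l^2/8}$ for all real $u$.
\item \emph{Chernoff's bound} \cite[Theorem 4.5]{mu}. If $T$ is binomial, then
$\Prob[T\le\E T/2]\le e^{-\E T/8}$.
\item \emph{Bounded differences} \cite[Theorem 6.2]{blm}. If $\Phi$ is a function
of $m$ independent variables, and changing any one of them moves $\Phi$ by at
most $\gamma$, then $\Prob[\Phi>\E\Phi+\gamma\sqrt{mt/2}]\le e^{-t}$ for $t>0$.
\end{itemize}

\subsection{Organization of the paper}

Section \ref{sec:decomp} splits $\Exc$ into two terms. Section \ref{sec:cond}
lists the assumptions and reduces both terms to a chi-square bound, which section
\ref{sec:marg} provides. Section \ref{sec:thm} states the theorem. The appendices
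serve only for the comparison with \cite{pujol}: appendix \ref{app:counter}
contains the counterexample to \eqref{eq:original}, and appendix \ref{app:vc}
checks that every kernel allowed there is covered here.

\section{KULLBACK-LEIBLER RISK DECOMPOSITION}\label{sec:decomp}

Let $H_S=P[\log f_S]$ and $H_\Pa=\sum_{S\in\Pa}H_S$. Writing
$f_\Pstar/\hat f_\Phat=(f_\Pstar/f_\Phat)(f_\Phat/\hat f_\Phat)$ gives the
identity
\begin{equation}\label{eq:decomp}
\Exc=\underbrace{H_\Pstar-H_\Phat}_{\text{selection}}
+\underbrace{\sum_{S\in\Phat}\KL{f_S}{\hat f_S}}_{\text{approximation}} .
\end{equation}
Both terms are nonnegative. The first is the cost of choosing $\Phat$ instead of
$\Pstar$, and the second is the cost of estimating the chosen marginals.

\section{CONDITIONS AND OBJECTIVE}\label{sec:cond}

\subsection{Regularity conditions}

The assumptions on $f$ come from \cite{pujol} and bear on every $S\in\Sdk$.

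\paragraph{Bounding condition} For some $A>0$,
\begin{equation}\tag{BC}\label{BC}
e^{-A|S|}\le f_S\le e^{A|S|}\quad\text{on }[0,1]^S.
\end{equation}
Hence $0\le H_S\le A|S|$, where the lower bound holds because $H_S$ is the
Kullback-Leibler divergence of $f_S$ from the uniform density.

\paragraph{H\"older condition} For $\beta\le1$, the ball $\mathcal H(\beta,L)$
consists of the functions $g$ with $|g|\le L$ and
$|g(x)-g(y)|\le L\|x-y\|^\beta$. For $1<\beta\le2$, it consists of those with
$|g|\le L$, $|\partial_jg|\le L$ and
$|\partial_jg(x)-\partial_jg(y)|\le L\|x-y\|^{\beta-1}$ for all $j$. The norm is
Euclidean, and boundary values are defined by continuity. We assume that
\begin{equation}\tag{H}\label{H}
f_S\in\mathcal H(\beta,L)\quad\text{and, if $\beta>1$,}\quad
\nabla f_S=0\text{ on the boundary of }[0,1]^S.
\end{equation}

\subsection{Objective}

We aim to show that all the estimators are positive and that, for a small number
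$\chi$,
\begin{equation}\tag{CC}\label{CC}
\int_{[0,1]^S}\frac{(f_S-\hat f_S)^2}{\hat f_S}\le\chi
\qquad\text{for all }S\in\Sdk .
\end{equation}
This suffices, however the estimators were built from $W$. Recall that
$B=\max(\sqrt{Ak},2A)$.

\begin{proposition}[Consequence of chi-square control]\label{prop:control}
Assume \eqref{BC}, and fix a sample $W$ for which the $\hat f_S$ are positive and
satisfy \eqref{CC}. With probability at least $1-1/n$ over $Z$,
\begin{equation}
\Exc\le3d\chi+2dB\tau_n .
\end{equation}
\end{proposition}

\begin{proof}
Since $f_S$ and $\hat f_S$ are densities, we have $P[\hat f_S/f_S]=1$, and
expanding the square in \eqref{CC} gives $P[f_S/\hat f_S]\le1+\chi\le e^\chi$.
By Jensen's inequality,
\begin{equation}\label{eq:ratio}
\KL{f_S}{\hat f_S}\le\chi
\qquad\text{and}\qquad
P\big[(\hat f_S/f_S)^u\big]\le e^{|u|\chi}\quad\text{for }|u|\le1 .
\end{equation}
So the approximation term in \eqref{eq:decomp} is at most $d\chi$, and it remains
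to bound the selection term by $2d\chi+2dB\tau_n$.

If $k=1$ there is a single partition and this term is zero. If $k\ge2$ and
$\tau_n>B/4$, it is at most $dA\le dB^2/2\le2dB\tau_n$. We may therefore assume
that $k\ge2$ and $\tau_n\le B/4$.

Fix $S\in\Sdk$ and a sign $\sigma=\pm1$, and let
$\lambda=2\tau_n/(B|S|)\in(0,1/2]$. By \eqref{BC}, $\log f_S$ takes values in an
interval of length $B|S|$. The Cauchy-Schwarz inequality, \eqref{eq:ratio} and
Hoeffding's lemma give
\begin{align}
P\big[e^{\sigma\lambda(\log\hat f_S-H_S)}\big]
&\le P\big[(\hat f_S/f_S)^{2\sigma\lambda}\big]^{1/2}\,
P\big[e^{2\sigma\lambda(\log f_S-H_S)}\big]^{1/2}\notag\\
&\le e^{\lambda\chi+\lambda^2B^2|S|^2/4}=e^{\lambda\chi+\tau_n^2}.
\end{align}
Apply Markov's inequality to $e^{n\sigma\lambda(\ell_n(S)-H_S)}$. As
$\lambda B|S|\tau_n=2\tau_n^2$, the bound
\begin{equation}\label{eq:score}
\sigma\big(\ell_n(S)-H_S\big)\le\chi+B|S|\tau_n
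\end{equation}
fails with probability at most $e^{-n\tau_n^2}=1/(nS_d^k)$.

Take $\sigma=-1$ for $S\in\Pstar$ and $\sigma=1$ for the other sets. With
probability at least $1-1/n$, these $S_d^k$ bounds hold together. The total score
of $\Phat$ is at least that of $\Pstar$, and common blocks cancel, so
\begin{align}
H_\Pstar-H_\Phat
&\le\sum_{S\in\Pstar\setminus\Phat}\big(H_S-\ell_n(S)\big)
+\sum_{S\in\Phat\setminus\Pstar}\big(\ell_n(S)-H_S\big)\notag\\
&\le2d\chi+2dB\tau_n .
\end{align}
The last step uses \eqref{eq:score} and the fact that the block sizes of a
partition add up to $d$.
\end{proof}

\section{CHI-SQUARE ESTIMATION OF THE MARGINAL DENSITIES}\label{sec:marg}

\subsection{For a fixed $S$}

Fix $S\in\Sdk$, let $s=|S|$, and let $0<h\le1/2$ be a bandwidth.

\paragraph{The kernel} Let $K$ be an even probability density supported in
$[-1,1]$. We assume that there is $b\in(0,1]$ such that
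\begin{equation}\tag{K}\label{K}
K\le1/b,\qquad K\ge b\text{ on a closed interval }J\subset[0,1]
\text{ of length }b.
\end{equation}
Any bounded kernel that is positive and continuous at one point qualifies. This
includes the Lipschitz kernels required by \cite[Corollary 15]{kim}. The VC
assumption of \cite{pujol} also implies \eqref{K}, up to an irrelevant null set
(appendix \ref{app:vc}).

\paragraph{Mirror-image estimator} For $x,w\in[0,1]^S$, define
\begin{equation}\label{eq:mi}
\hat f_S(x)=\frac1m\sum_{i=1}^mG\big(x,(W_i)_S\big),\qquad
G(x,w)=\prod_{j\in S}g(x_j,w_j),
\end{equation}
where
\begin{equation*}
g(y,z)=\frac1h\left[K\Big(\frac{z-y}h\Big)+K\Big(\frac{-z-y}h\Big)
+K\Big(\frac{2-z-y}h\Big)\right].
\end{equation*}
Let $\phi:[-1,2]\to[0,1]$ be the folding map, which sends $z$, $-z$ and $2-z$ to
$z\in[0,1]$. If the $U_j$ are independent with density $K$, then $G(x,\cdot)$ is
the density of the vector
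\begin{equation}\label{eq:fold}
Y=\big(\phi(x_j+hU_j)\big)_{j\in S}.
\end{equation}
Since $K$ is even, $G$ is symmetric. Thus $G(\cdot,w)$, and with it $\hat f_S$,
is a probability density. Finally, \eqref{K} gives $G\le1/v$, where
\begin{equation}
v=(bh/3)^s .
\end{equation}

\begin{lemma}[Bias]\label{lem:bias}
Under \eqref{H}, $|\E\hat f_S(x)-f_S(x)|\le2Ls^2h^\beta$ for all $x\in[0,1]^S$.
\end{lemma}

\begin{proof}
By \eqref{eq:fold}, $\E\hat f_S(x)=\E f_S(Y)$. Since $\phi$ is $1$-Lipschitz and
fixes $x_j$, we have $|Y_j-x_j|\le h$. This settles the case $\beta\le1$. If
$\beta>1$, the mean value theorem gives
\begin{equation}
\Big|\E f_S(Y)-f_S(x)-\sum_{j\in S}\partial_jf_S(x)\,\E[Y_j-x_j]\Big|
\le sh\cdot L(\sqrt s\,h)^{\beta-1}\le Ls^2h^\beta .
\end{equation}
If $h\le x_j\le1-h$, then $Y_j-x_j=hU_j$ has mean zero. Otherwise $x$ is within
distance $h$ of the boundary, where $\partial_jf_S$ vanishes, so
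$|\partial_jf_S(x)|\le Lh^{\beta-1}$. In both cases the $j$th term of the sum is
at most $Lh^\beta$ in absolute value.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
Let $t\ge1$. With probability at least $1-e^{-t}$,
$\|\hat f_S-\E\hat f_S\|_2\le2\sqrt{t/(mv)}$.
\end{lemma}

\begin{proof}
Call this norm $\Phi$. A density bounded by $1/v$ has squared norm at most $1/v$,
so $\|G(\cdot,w)\|_2^2\le1/v$. By independence, $\E\Phi^2\le1/(mv)$. As $G\ge0$,
we also have $\|G(\cdot,w)-G(\cdot,w')\|_2^2\le2/v$. Bounded differences with
$\gamma=\sqrt{2/v}/m$ now give $\Phi\le(1+\sqrt t)/\sqrt{mv}$ with the stated
probability.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:floor}
Assume \eqref{BC}, $t\ge1$ and $mv\ge8te^{As}$. With probability at least
$1-me^{-t}$, we have $\hat f_S\ge\frac12e^{-As}(b^2/3)^s$ on all of $[0,1]^S$.
\end{lemma}

\begin{proof}
Cut the cube into $N^s$ equal cubic cells, with
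$N=\lceil2/(bh)\rceil\le3/(bh)$. Each cell has volume at least $v$. Hence there
are at most $1/v\le m$ cells, and the expected number of points $(W_i)_S$ in each
is at least $mve^{-As}\ge8t$. By Chernoff's bound, with probability at least
$1-me^{-t}$ every cell contains at least $\frac12mve^{-As}$ points.

Given $x$, consider the box $\prod_{j\in S}(x_j\pm hJ)$, with the sign $+$ exactly
when $x_j\le1/2$. It lies in $[0,1]^S$ and has side $bh\ge2/N$, so it contains a
cell. On this box $G(x,\cdot)\ge(b/h)^s$. Therefore
$\hat f_S(x)\ge\frac12ve^{-As}(b/h)^s$, which is the claim.
\end{proof}

\subsection{Uniformity over $\Sdk$}

We take the bandwidths of \cite[Proposition 5.4]{pujol}: for some $c\ge1$,
\begin{equation}\label{eq:bw}
c^{-1}m^{-\frac1{2\beta+|S|}}\le h_S\le c\,m^{-\frac1{2\beta+|S|}},
\qquad h_S\le1/2 .
\end{equation}
The following constants depend only on $k$, $L$, $b$ and $c$:
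\begin{equation}\label{eq:Ck}
D=3(3c/b)^k,\qquad C_k=\sqrt{24k\,(3/b^2)^k}\;\big(2Lk^2c^2+\sqrt D\big).
\end{equation}

\begin{proposition}[Chi-square control over all subsets]\label{prop:chi}
Assume \eqref{BC}, \eqref{H}, \eqref{K} and \eqref{eq:bw}. Let $m\ge2$ satisfy
$C_k\rho_m\le e^{-Ak/2}$. With probability at least $1-1/m$, all the $\hat f_S$
are positive and \eqref{CC} holds with $\chi=e^{Ak}(C_k\rho_m)^2/(3k)$.
\end{proposition}

\begin{proof}
Take $t=3\log(mS_d^k)$. By \eqref{eq:bw} and $\log(mS_d^k)\ge1/2$, every $S$
satisfies
\begin{equation}
h_S^\beta\le2c^2\rho_m
\qquad\text{and}\qquad
\frac t{mv}\le D\rho_m^2\le\frac{(C_k\rho_m)^2}8\le\frac{e^{-Ak}}8 .
\end{equation}
So the three lemmas apply. Their conclusions hold for all $S$ outside an event of
probability at most $S_d^k(m+1)e^{-t}\le1/m$. They yield
\begin{equation*}
\int\frac{(f_S-\hat f_S)^2}{\hat f_S}
\le\frac{\|\hat f_S-f_S\|_2^2}{\inf\hat f_S}
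\le2e^{Ak}(3/b^2)^k\big(4Lk^2c^2+2\sqrt D\big)^2\rho_m^2=\chi .\qedhere
\end{equation*}
\end{proof}

\section{THEOREM}\label{sec:thm}

\begin{theorem}[Risk bound for ISDE]\label{thm:main}
Let $f$ satisfy \eqref{BC} and \eqref{H} for some $\beta\in(0,2]$. Run ISDE with
the mirror-image estimators \eqref{eq:mi}, a kernel satisfying \eqref{K} and
bandwidths satisfying \eqref{eq:bw}. Let $C_k$ be given by \eqref{eq:Ck}, and let
$m\ge2$ satisfy $C_k\rho_m\le e^{-Ak/2}$. Then, with probability at least
$(1-1/m)(1-1/n)$,
\begin{align}
\Exc\le\;&e^{Ak}|\Pstar|\,C_k^2\,\big(\log m+\log S_d^k\big)
\Big(\frac1m\Big)^{\frac{2\beta}{2\beta+k}}\notag\\
&+2d\,\max\big(\sqrt{Ak},2A\big)\sqrt{\frac{\log n+\log S_d^k}{n}} .
\end{align}
\end{theorem}

\begin{proof}
Condition on a sample $W$ in the event of proposition \ref{prop:chi}, apply
proposition \ref{prop:control}, and use $d\le k|\Pstar|$.
\end{proof}

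\begin{corollary}[Original form of the bound]\label{cor:orig}
On the same event, \eqref{eq:original} holds with $B$ in place of $\sqrt{Ak}$. It
holds exactly as written if $A\le k/4$ or if $n\ge m^{2\beta/(2\beta+k)}$.
\end{corollary}

\begin{proof}
Since $C_k\rho_m\le1$, the first term of the theorem is at most
$e^{Ak}|\Pstar|C_k\rho_m$. This proves the first claim, and also the case
$A\le k/4$, where $B=\sqrt{Ak}$. Now let $A>k/4$ and
$n\ge n_0:=m^{2\beta/(2\beta+k)}$. Then
\begin{equation}
\tau_n^2=\frac{\log(n_0S_d^k)+\log(n/n_0)}n
\le\frac{\log(mS_d^k)+1}{n_0}\le3\rho_m^2 .
\end{equation}
As $C_k\ge4\sqrt3$, the second term $4dA\tau_n$ is at most
$Ak|\Pstar|C_k\rho_m$. We conclude with $e^{Ak}+Ak\le e^{2Ak}$.
\end{proof}

\paragraph{The threshold on $m$} Our condition on $m$ replaces the condition
$m\ge m_0$ that precedes the theorem in \cite{pujol}. There, a uniform error
bound, which is at least $C_k\rho_m$, must fall below $e^{-Ak}(1-e^{-Ak})$. For a
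given constant $C_k$, our requirement is the weaker one.

\paragraph{The bandwidth} The statement of \cite[Theorem 6.1]{pujol} displays
the ball $\mathcal H(2,L)$ and the bandwidth $m^{-1/(2+|S|)}$, whereas its proof
uses \eqref{eq:bw}. The displayed choice is covered as well. Indeed
$\mathcal H(2,L)\subset\mathcal H(1,L\sqrt k)$, so theorem \ref{thm:main} applies
with $\beta=1$. Its first term is then of order $\log(mS_d^k)\,m^{-2/(2+k)}$. For
large $m$, this is below the first term of \eqref{eq:original} for every
$\beta\le2$.

\section{CONCLUSION}

The analysis of ISDE needs only a chi-square bound on the marginal estimators.
For the mirror-image estimator, this bound is elementary. The two messages of
\cite{pujol} are preserved: the exponent of $m$ involves $k$ and not $d$, and the
logarithms count subsets and not partitions. The approximation term now has the
exponent $2\beta/(2\beta+k)$ known for the squared $L_2$ loss \cite{rebelles}.
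Since proposition \ref{prop:control} does not involve kernels, it can be combined
with any other marginal estimator for which \eqref{CC} is available.

\begin{thebibliography}{99}

\bibitem{barron}
A.~R. Barron and T.~M. Cover.
Minimum complexity density estimation.
\emph{IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{devroye}
L.~Devroye.
Exponential inequalities in nonparametric estimation.
In \emph{Nonparametric Functional Estimation and Related Topics}, pages 31--44.
Kluwer, 1991.

\bibitem{kim}
J.~Kim, J.~Shin, A.~Rinaldo, and L.~Wasserman.
Uniform convergence rate of the kernel density estimator adaptive to intrinsic
volume dimension.
In \emph{International Conference on Machine Learning}, pages 3398--3407, 2019.

\bibitem{lepski}
O.~Lepski.
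Multivariate density estimation under sup-norm loss: oracle approach, adaptation
and independence structure.
\emph{Annals of Statistics}, 41(2):1005--1034, 2013.

\bibitem{liu}
H.~Liu, J.~Lafferty, and L.~Wasserman.
Exponential concentration for mutual information estimation with application to
forests.
In \emph{Advances in Neural Information Processing Systems} 25, 2012.

\bibitem{mu}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{isde}
L.~Pujol.
ISDE: Independence structure density estimation.
arXiv:2203.09783, 2022.

\bibitem{pujol}
L.~Pujol.
Nonparametric estimation of a multivariate density under Kullback-Leibler loss
with ISDE.
arXiv:2205.03199, 2022.

\bibitem{rebelles}
G.~Rebelles.
$L_p$ adaptive estimation of an anisotropic density under independence
hypothesis.
\emph{Electronic Journal of Statistics}, 9(1):106--134, 2015.

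\bibitem{simon}
P.~Simon.
VC-sets and generic compact domination.
arXiv:1502.04513, 2015.

\bibitem{singh}
S.~Singh and B.~P\'oczos.
Generalized exponential concentration inequality for R\'enyi divergence
estimation.
In \emph{International Conference on Machine Learning}, 2014. arXiv:1603.08589.

\end{thebibliography}

\appendix

\section{The selection term must be linear in $A$}\label{app:counter}

\begin{proposition}[Counterexample]
Let $d=k=2$ and $n\ge2$. There are $A>0$ and a smooth density satisfying
\eqref{BC}, and \eqref{H} for every $\beta\in(0,2]$ with a suitable $L$, that has
the following property. Whatever the constant $C_k$, for all large $m$ the
probability of \eqref{eq:original} is less than $(1-1/m)(1-1/n)$.
\end{proposition}

\begin{proof}
The dependence between the two features will be carried by a rare event that the
sample $Z$ is likely to miss. Let $p=1/(2n)$. Since $(1-p)^n>1/2$, there is
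$\theta\in(1/2,1)$ with $((1-p)\theta^3)^n>1/2$. Let $\psi\le2$ be a smooth
density with compact support in $(0,1)$, such that $\psi\ge1$ on an interval of
length $\theta$. For an integer $q\ge\max(1/p,1/(1-\theta))$, put
$\psi_j(y)=\psi(qy-j+1)$ and
\begin{equation}
f(x_1,x_2)=1-p+pq\sum_{j=1}^q\psi_j(x_1)\psi_j(x_2).
\end{equation}
The $\psi_j$ have disjoint supports. Both marginals equal $1-p+p\sum_j\psi_j$,
which lies in $[3/4,5/4]$, and $3/4\le f\le1+q\le q^2$. So \eqref{BC} holds with
$A=\log q$. All three densities are smooth and constant near the boundary, which
gives \eqref{H}.

Let $I_j=\{\psi_j\ge1\}$, a set of measure at least $\theta/q$. On
$\Gamma=\bigcup_{i\ne j}I_i\times I_j$ we have
$f=1-p<1\le f_{\{1\}}f_{\{2\}}$, and $\Gamma$ has probability at least
$(1-p)\theta^3$. Hence all the $Z_i$ fall in $\Gamma$ with probability greater
than $1/2$. By lemmas \ref{lem:bias} and \ref{lem:var},
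$\|\hat f_S-f_S\|_2\to0$ in probability as $m\to\infty$. Since $Z_i$ is
independent of $W$ and has a bounded density, $\hat f_S(Z_i)\to f_S(Z_i)$ in
probability. It follows that
\begin{equation}
\liminf_{m\to\infty}\Prob\big[\Phat=\{\{1\},\{2\}\}\big]>\frac12\ge\frac1n .
\end{equation}

On $\bigcup_jI_j\times I_j$ we have $f\ge pq\ge1$, and this set has probability
at least $p\theta^2$. So when $\Phat=\{\{1\},\{2\}\}$, identity
\eqref{eq:decomp} gives
\begin{align}
\Exc\ge H_{\{1,2\}}-H_{\{1\}}-H_{\{2\}}
&\ge p\theta^2\log(pq)+\log\tfrac34-2\log\tfrac54\notag\\
&\ge p\theta^2(A+\log p)-1 .
\end{align}
As $m\to\infty$, the right side of \eqref{eq:original} tends to
$4\sqrt{2A\log(3n)/n}$. This limit is strictly smaller than the last bound if $q$
was chosen large enough.
\end{proof}

The same example rules out any factor that is $o(A)$ as $A\to\infty$ in place of
$B$.

\section{Kernels satisfying the VC assumption}\label{app:vc}

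Restricted to $|S|=1$ and $h=1$, the VC assumption of \cite{pujol} provides
constants $C,\nu$ with the following property: for every probability measure $R$
on $\mathbb R$ and every $\varepsilon\in(0,1)$, the translates of $K$ are covered
by at most $(C/\varepsilon)^\nu$ balls of radius $\varepsilon$ in $L_2(R)$. The
next lemma matters only for very irregular kernels. It is a relative of Simon's
results on sets whose translates form a VC class \cite[Section 2]{simon}. Below,
$|X|$ is the Lebesgue measure of $X\subset\mathbb R$.

\begin{lemma}
A bounded even density $K$, supported in $[-1,1]$ and having the covering property
above, is almost everywhere equal to a kernel satisfying \eqref{K}.
\end{lemma}

\begin{proof}
Choose $a\in(0,1)$ such that $E=\{K\ge2a\}$ has positive measure, and let
$F=\{K<a\}$. By symmetry, it is enough to find an interval that meets $F$ in a
null set. Suppose there is none, and fix $N\ge1$. By continuity of translation in
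$L_1$, there is $\delta>0$ such that any $2^N$ sets $E-x$ with $x\in[0,\delta]$
intersect in positive measure.

Let $X_1,\dots,X_r\subset[0,\delta]$ have positive measure, with $r\le2^N$. The
functions $\alpha_i(u)=|X_i\cap(E-u)|$ and $\omega_i(u)=|X_i\cap(F-u)|$ are
continuous. By Fubini's theorem, for every interval $I$ of positive length,
\begin{equation*}
\int_{\mathbb R}\prod_i\alpha_i
=\int_{X_1\times\dots\times X_r}\Big|\bigcap_i(E-x_i)\Big|\,dx>0,
\qquad
\int_I\omega_i=\int_{X_i}|F\cap(I+x)|\,dx>0 .
\end{equation*}
So $\{\prod_i\alpha_i>0\}$ is open and nonempty, and each $\{\omega_i>0\}$ is open
and dense. For $u$ in all these sets, every $X_i$ meets both $E-u$ and $F-u$ in
positive measure.

Start from $[0,\delta]$ and split in this way $N$ times. We obtain points
$u_1,\dots,u_N$ and $2^N$ translates $K(x+\cdot)$, any two of which differ by more
than $a$ at some $u_j$. If $R$ is uniform on the $u_j$, a ball of radius
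$a/(2\sqrt N)$ in $L_2(R)$ contains at most one of them. Thus
$2^N\le(2C\sqrt N/a)^\nu$, which is false for large $N$.
\end{proof}

Changing $K$ on a null set has no effect on the theorem. Because the $W_i$ have a
density, $\hat f_S(x)$ is almost surely unchanged for each fixed $x$. By Fubini's
theorem, $\hat f_S$ is then almost surely unchanged at almost every point and at
every $Z_i$. The scores, the selected partition and $\Exc$ are therefore almost
surely the same.

\end{document}
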